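# Robust Sparse Recovery with Designed Matrices: Trading Measurements for Noise Gain and Decoding Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of every $k_1$-sparse signal in $\mathbb R^N$ from $M\le N$ linear measurements, $k_2$ of which are arbitrarily corrupted, when the sensing matrix may be designed. Fix $\varepsilon>0$ and put $\tau=k_1\log(eN/k_1)/(M-2k_2)$. For every $M\ge(2+\varepsilon)(k_1+k_2)$, we obtain a matrix and a decoder whose $\ell_1$ error, up to a stopping tolerance, is at most $C$ times the $\ell_1$ tails of the signal and the noise. The gain satisfies $\log C=O(1+\tau^5)$, and decoding takes $e^{O(1+\tau^2)}N\log N$ arithmetic operations per bit of accuracy. Every scheme has $\log(2C+3)\ge\tau/2-1$.

Consequently, when $k_1=o(N)$, an arbitrarily small fixed multiple of $k_1\log(N/k_1)$ measurements allows uniform recovery in near-linear time with dimension-free gain, under any fixed outlier fraction below $1/2$. With polynomial gain, $k_1(\log N)^{4/5}$ measurements suffice. When both sparsities are proportional to $N$, the limit $2k_1+2k_2$ is approached in linear time.

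*Keywords:* Robust sparse recovery, impulsive noise, noise gain, expander graphs, near-linear-time decoding

## 1. Introduction

Robust sparse recovery seeks a signal $x\in\mathbb R^N$ with about $k_1$ significant entries from $M\le N$ observations

$$y=Ax+n. \tag{1}$$

The noise is impulsive: up to $k_2$ entries of $n$ are arbitrary, and the others are small. Liu, Yang, Gu and So [1] treat this problem by minimizing $\|Ax-y\|_1+\lambda J(x)$ with a weakly convex penalty $J$. They aim at fewer measurements than convex methods need, a cheap algorithm, and an error controlled by the tails of $x$ and $n$. In the $\ell_1$ norm, the last requirement reads

$$\|\hat x-x\|_1\le C\big(\|x_{-k_1}\|_1+\|n_{-k_2}\|_1\big)+\delta\|y\|_1\qquad\text{for all }x,n. \tag{2}$$

Here $x_{-k}$ is $x$ with its $k$ largest entries in magnitude set to zero, $\delta$ is a stopping tolerance, and the columns of $A$ have Euclidean norm at most one. We call $C$ the *gain*.

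The known efficient methods with such uniform guarantees use a fixed multiple of $k_1\log(N/k_1)$ measurements, or more. This is so for the analyses based on restricted isometry of $[A\ \ {-I}]$ [2, 3]. For Gaussian matrices, the uniform guarantee for $\ell_1$ minimization starts at about $2ek_1\log(N/M)$ measurements in the highly undersampled limit [4], and the $\ell_1$ loss breaks down at an outlier fraction of $0.239$ [5, 6]. Expander methods are much faster [7–9], but they do not lower these requirements.

Other methods use fewer measurements by giving up a different property. Prony's method needs only $2k_1$ measurements but can be exponentially ill-conditioned [10]. Peeling [11] and spatial coupling [12, 13] work for a fixed or random signal, and not for all signals at once. The stable decoders of [14] come without an efficient implementation.

Information theory does not impose a fixed multiple of $k_1\log(N/k_1)$. Apart from $M\ge2k_1+2k_2$, the standard packing argument [15, 16] only forces $\log C$ to grow linearly with

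$$\tau=\frac{k_1\log(eN/k_1)}{M-2k_2}. \tag{3}$$

This leaves open whether a fast algorithm can keep saving measurements by accepting a larger gain. We show that it can when the matrix is designed. Our contributions are as follows.

i) For every $M\ge(2+\varepsilon)(k_1+k_2)$, we achieve (2) with $\log C$ polynomial in $\tau$ and $1/\varepsilon$. Decoding takes near-linear time when these two quantities are bounded (Theorem 2). To our knowledge, this gives the first polynomial-time uniform recovery from $o(k_1\log(N/k_1))$ measurements with polynomially bounded gain at sparsities such as $k_1=\sqrt N$. It does so under any fixed outlier fraction below $1/2$.

ii) Without outliers, the matrices are sparse (Theorem 1). At proportional sparsity their kernels are real low-density parity-check codes that approach the Singleton bound and are stably decodable in linear time per bit of accuracy.

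The main tool is a *sorter*. This is a change of coordinates that moves every sparse vector close to a short initial segment, together with an algorithm that predicts the remaining coordinates.

Several ingredients come from earlier work. Measuring a vector by the length of an initial segment is the Rosenbloom–Tsfasman metric [17], and our mixing matrices resemble universally decodable matrices [18]. Graded scaling has a similar effect in least interpolation [19]. Spreading blocks over an expander and cleaning up with a high-rate code is the method of Alon, Edmonds and Luby [20] and of Guruswami and Indyk [21]. That method corrects errors in large symbols, and the sorter lets us apply it to individual real coordinates.

Throughout, $\|\cdot\|$ is the $\ell_1$ norm or the operator norm it induces, and $\Sigma_k$ is the set of $k$-sparse vectors. For real $z$, the vectors $u_{\le z}$ and $u_{>z}$ keep the entries with index $i\le z$ and $i>z$, respectively. Constants in $O(\cdot)$ are absolute in Sections 2 and 3. Costs count real arithmetic operations and comparisons. Matrices are fixed in advance, and their construction is not counted.

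## 2. Algorithm Development

**Definition 1:** Let $\mathcal X\subset\mathbb R^N$ contain $0$. A matrix $\Phi$ with $\|\Phi\|\le1$ is *decodable on $\mathcal X$ with gain $C\ge1$ and cost $\mathcal T$* if some algorithm, given any $y$ and $\delta\in(0,1]$, uses at most $\mathcal T\log(2/\delta)$ operations and returns $\hat x\in\mathcal X$ with

$$\|\hat x-x\|\le C\big(\|y-\Phi x\|+\delta\|y\|\big)\qquad\text{for all }x\in\mathcal X. \tag{4}$$

Taking $x=0$ shows that $\|\hat x\|\le2C\|y\|$ for every input.

Our matrices have the form $\Phi=\Psi S$, where $\|\Psi\|,\|S\|\le1$ and $S$ is invertible. A *halving step with margin* $\mu\in(0,1]$ is a map $(y,w,\rho)\mapsto w'$ such that, for all $u\in S\mathcal X$ and $\rho>0$,

$$\|w-u\|\le\rho\ \text{ and }\ \|y-\Psi u\|\le\mu\rho\quad\Longrightarrow\quad\|w'-u\|\le\rho/2. \tag{5}$$

The associated *halving decoder* starts from $w_0=0$ and $\rho_0=2\|y\|/\mu$. It performs $\lceil\log_2(1/\delta)\rceil$ steps, with $\rho_i=2^{-i}\rho_0$. It then rounds each $S^{-1}w_i$ to a nearest point $x_i\in\mathcal X$ and returns the one minimizing $\|y-\Phi x_i\|$. If $y=0$, it returns $0$.

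### 2.1. Sorters

For a set $E\subset\{1,\dots,B\}$ of erased positions, define the *load* of $x\in\mathbb R^B$ by

$$\ell_E(x)=\tfrac12|E|+|\operatorname{supp}(x)\setminus E|.$$

**Definition 2:** Let $\theta\ge1$ and $\eta\ge0$. A *$(\theta,\eta)$-sorter of size $B$* is an invertible $S\in\mathbb R^{B\times B}$ with $\|S\|\le1$, together with a deterministic *predictor*. Given $E$, $w\in\mathbb R^B$ and a tolerance $\sigma>0$, the predictor returns $a\in\frac12\mathbb Z_{\ge0}$ and $p\in\mathbb R^B$. Every $x$ with $\|Sx-w\|\le\sigma$, called *consistent*, must satisfy

$$a\le\ell_E(x),\qquad \big\|(Sx-p)_{>\theta(a+\ell_E(x))}\big\|\le\eta\sigma. \tag{6}$$

To see the purpose of (6), take $\theta=1$ and write $\ell=\ell_E(x)$. After $p$ is subtracted, essentially only the first $a+\ell$ entries remain. The first $2a$ positions are known and can be erased. The other $\ell-a$ are errors, which cost two measurements each. The total is $2a+2(\ell-a)=2\ell$, whatever the value of $a$.

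For $B=1$, the choice $S=1$, $a=|E|/2$, $p=0$ is a $(1,0)$-sorter. Larger sorters are built by doubling.

Let $S$ be a $(\theta,\eta)$-sorter of size $B$, and let $\beta,\eta^+\in(0,1]$. Write $V(z_1,z_2)\subset\mathbb R^{2B}$ for the vectors whose first half is supported on indices at most $z_1$ and whose second half is supported on indices at most $z_2$. Put $Q=16(2B)^6$ and $R=32BQ$. Lemma 3 provides a square matrix $T$ with $\|T\|\le1$ and

$$\|u\|\le Q\,\|(Tu)_{\le z_1+z_2}\|\qquad\text{for all }z_1,z_2\ge0,\ u\in V(z_1,z_2). \tag{7}$$

In particular, $\|T^{-1}\|\le Q$.

Set $g_0=0$ and $g_j=\frac12(1+\beta)^{j-1}$ for $j\ge1$. Let $\operatorname{lev}(z)$ be the least $j$ with $z\le g_j$. With $\Lambda=\operatorname{lev}(2B)$ and $h=\lceil\log_2(\Lambda R/\eta^+)\rceil$, define

$$S^+=\operatorname{diag}\big(2^{-h\operatorname{lev}(i)}\big)_{i=1}^{2B}\;T\;(S\oplus S). \tag{8}$$

On input $(E,w,\sigma)$, the new predictor sets $\bar w_i=2^{h\operatorname{lev}(i)}w_i$ and $\sigma_j=2^{hj}\sigma$. It tries $a=0,\frac12,1,\dots,2B$ in turn. Each trial starts from $\tilde u=T^{-1}\bar w$ and $\rho=R\sigma_\Lambda$, and runs phases $j=\Lambda-1,\Lambda-2,\dots,\operatorname{lev}(2\theta a)$. Phase $j$ repeats the following operations $h$ times.

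(a) Apply the predictor of $S$ to each half of $\tilde u$, with its part of $E$ and tolerance $\rho$. This gives numbers $a_1,a_2$ and a concatenated vector $p$.

(b) Search, by least squares, over half-integers $a_1'\ge a_1$ and $a_2'\ge a_2$ with $a_1'+a_2'\le a$ for a vector

$$u'\in p+V\big(\theta(a_1+a_1'),\theta(a_2+a_2')\big)\quad\text{with}\quad\|(Tu'-\bar w)_{\le g_j}\|_2\le\sigma_j+2\eta\rho. \tag{9}$$

If there is none, reject the trial.

(c) Set $\tilde u\leftarrow u'$ and $\rho\leftarrow\rho/2$.

At the end of phase $j$ we have $\rho=R\sigma_j$, and we record $\tilde u_j=\tilde u$. The trial $a=2B$ has no phases, so some trial is not rejected. The predictor returns the first such $a$, together with

$$p_i^+=2^{-hj}\,(T\tilde u_{j-1})_i\qquad\text{if }j=\operatorname{lev}(i)>\operatorname{lev}(2\theta a), \tag{10}$$

and $p^+_i=0$ otherwise.

### 2.2. Long matrices

The conditioning of a sorter deteriorates with its size. We therefore use many sorters whose size depends only on $N/k$ and $\varepsilon$. For $1\le k\le N$ and $\varepsilon\in(0,1]$, put

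$$\theta=1+\varepsilon/10,\qquad\gamma=c_0(\varepsilon k/N)^2, \tag{11}$$

where $c_0$ is a small absolute constant. Let $B$ be the least power of $4$ with $B\ge(12/\gamma^2)^4$. Suppose that $N>B$, and pad the signal with zeros to length $N'=qB\le2N$.

The coordinates form $q$ consecutive *blocks* of size $B$. A *prefix set* is a set that meets each block in an initial segment. Lemma 5 gives a second partition into $q$ *groups* of size $B$, over which every prefix set is spread almost evenly. We use three matrices.

- $H$ acts on a group and corrects errors and erasures with $2\ell_E\le s:=2\theta k/q+4\gamma B$. It comes from Lemma 4, and we call its gain $\Gamma$.
- $W$ is decodable on $\Sigma_{\lceil\gamma N'\rceil}$. It comes from Lemma 1 with $D=\lceil D_0\log(e/\gamma)\rceil$.
- $\mathbf S$ is block diagonal, with $q$ copies of a $(\theta,\eta)$-sorter. The number $\eta$ is chosen after $\Gamma$.

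With $G$ ranging over the groups, define

$$\Psi u=\tfrac12\big((Hu_G)_G,\ Wu\big),\qquad\Phi=\Psi\mathbf S. \tag{12}$$

Write $2y=((y_G')_G,y'')$. The halving step has three stages, and the decoders in the last two use tolerance $\eta/B$.

1. *Predict.* Run the predictor on each block $v$ of $w$, with no erasures and tolerance $\sigma=\rho/(\gamma q)$. This gives numbers $a_v$ and a vector $p$. Clip each $p_i$ to $[w_i-\sigma,w_i+\sigma]$. Let $E$ consist of the positions with index at most $2\theta a_v$ in each block $v$.
2. *Decode the groups.* For each $G$, decode $y_G'-Hp_G$ with erasures $E\cap G$, obtaining $\hat r_G$. If $|E\cap G|>s$, set $\hat r_G=0$.
3. *Clean up.* Decode $y''-W(p+\hat r)$, obtaining $\hat e$. Return $w'=p+\hat r+\hat e$.

## 3. Model Analysis

We first recall decoding by expanders, in a form that allows a small degree.

**Lemma 1:** There is an absolute integer $D_0$ with the following property. For $1\le k\le N$ and every integer $D\ge D_0$, there is a $DLk\times N$ matrix $W$ with $D$ nonzeros per column, where $L$ is a positive integer with $\log L=O(1+D^{-1}\log(eN/k))$. It is decodable on $\Sigma_k$ with gain $O(1)$ and cost $O(DN+DLk)$.

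*Proof:* We use the following result on sparse matching pursuit ([7]; [16, Chapter 13]). There are absolute constants $\vartheta,\omega\in(0,1)$ and $c$ with this property. Suppose that a bipartite graph has left degree $D$, and that every set $U$ of at most $3k$ left vertices has at least $(1-\vartheta)D|U|$ neighbors. Let $W$ be its adjacency matrix divided by $D$. Then every $x\in\Sigma_k$ satisfies $\|x\|\le2\|Wx\|$, and the iterates $x^i\in\Sigma_k$ computed from any $y$ obey

$$\|x^i-x\|\le\omega^i\|x\|+c\|y-Wx\|.$$

Each iteration takes time linear in the size of the graph. Since $\|x\|\le2\|y\|+2\|y-Wx\|$, this gives (4).

To obtain the graph, take $D_0=\lceil1/\vartheta\rceil$. Join each left vertex to one uniformly random vertex in each of $D$ disjoint sets of size $Lk$. A set of $j$ left vertices fails to expand only if at least $\vartheta Dj$ of its edges hit a vertex that was already hit. The total failure probability is therefore at most

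$$\sum_{j=1}^{3k}\Big[\frac{eN}{j}\,2^D\Big(\frac{j}{Lk}\Big)^{\vartheta D}\Big]^j.$$

As $\vartheta D\ge1$, each bracket is at most $(eN/3k)2^D(3/L)^{\vartheta D}$. This is at most $1/3$ for some $L$ of the stated size, and the sum is then below one. ∎

**Lemma 2:** If (5) holds and $\|S^{-1}\|\le\kappa$, the halving decoder satisfies (4) with $C=6\kappa^2/\mu^2$.

*Proof:* We first show that

$$\|\Psi(u-u')\|\ge\mu\|u-u'\|\qquad\text{for }u,u'\in S\mathcal X. \tag{13}$$

If this fails, apply the step to $w=(u+u')/2$, $y=\Psi w$ and $\rho=\|u-u'\|/2$. Its output is within $\rho/2$ of both $u$ and $u'$, which is impossible.

Now let $x\in\mathcal X$, $u=Sx$ and $\nu=\|y-\Phi x\|$. By (13), $\|u\|\le(\|y\|+\nu)/\mu$. If $\nu\ge\|y\|$, then $\|w_0-u\|\le2\nu/\mu$. Otherwise $\|w_0-u\|\le\rho_0$. In that case (5) preserves $\|w_i-u\|\le\rho_i$ up to the first $i$ with $\mu\rho_i<\nu$, or up to the last iterate. In all cases some $i$ satisfies

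$$\|w_i-u\|\le(2/\mu)(\nu+\delta\|y\|).$$

Rounding gives $\|x_i-x\|\le2\kappa\|w_i-u\|$, so $\|y-\Phi\hat x\|\le\nu+2\kappa\|w_i-u\|$. Using (13) again,

$$\|\hat x-x\|\le\frac\kappa\mu\|\Phi(\hat x-x)\|\le\frac\kappa\mu\big(2\nu+2\kappa\|w_i-u\|\big).$$

Since $\mu\le1\le\kappa$, the claim follows. ∎

The next lemma is the central step.

**Lemma 3:** A matrix $T$ with $\|T\|\le1$ satisfying (7) exists. If $\eta\le1/R$, then (8)–(10) define a $((1+\beta)\theta,\eta^+)$-sorter of size $2B$, and $\|(S^+)^{-1}\|\le Q\,2^{h\Lambda}\|S^{-1}\|$.

*Proof:* Take a standard Gaussian $2B\times2B$ matrix $T_0$. For integers $0\le i_1,i_2\le B$, consider the square submatrix formed by the first $i_1+i_2$ rows and the columns supporting $V(i_1,i_2)$. The distance from one of its columns to the span of the others is distributed as $|\mathcal N(0,1)|$. There are at most $(2B)^3$ such distances. With positive probability all of them are at least $\frac14(2B)^{-3}$, and also $\|T_0\|\le4(2B)^2$. Then every entry of $u\in V(i_1,i_2)$ has magnitude at most $4(2B)^3\|(T_0u)_{\le i_1+i_2}\|$. Hence $T=T_0/\|T_0\|$ satisfies (7). The bounds on $S^+$ and its inverse follow from (8).

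Let $x$ be consistent with the input. Let $\ell_1,\ell_2$ be the loads of its halves, and put $\ell=\ell_1+\ell_2$ and $u=(S\oplus S)x$. Consistency gives

$$\|(Tu-\bar w)_{\le g_j}\|\le\sigma_j\qquad(0\le j\le\Lambda). \tag{14}$$

Fix a trial $a$ and put $j^*=\operatorname{lev}(\theta(a+\ell))$. We claim that, as long as the trial is not rejected,

$$\|u-\tilde u\|\le\rho\quad\text{throughout all phases }j\ge j^*. \tag{15}$$

The claim does not assume that $\ell\le a$.

Initially, $\|u-\tilde u\|\le Q\sigma_\Lambda\le\rho$. Suppose that the bound holds before operation (a) in a phase $j\ge j^*$. Both halves of $x$ are then consistent with the calls in (a). Thus $a_i\le\ell_i$, and

$$\operatorname{dist}\big(u-p,\ V(\theta(a_1+\ell_1),\theta(a_2+\ell_2))\big)\le2\eta\rho. \tag{16}$$

Let $u'$ be the vector found in (b). Since $a_i\le\min(a_i',\ell_i)$, both $a_i+\ell_i$ and $a_i+a_i'$ are at most $a_i'+\ell_i$. Hence $u-u'$ is within $2\eta\rho$ of $V(\theta(a_1'+\ell_1),\theta(a_2'+\ell_2))$. The two arguments of this space sum to at most $\theta(a+\ell)\le g_j$. By (7), (9) and (14),

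$$\begin{aligned}
\|u-u'\|&\le Q\|(T(u-u'))_{\le g_j}\|+2(Q+1)\eta\rho\\
&\le Q\big(\sigma_j+2B(\sigma_j+2\eta\rho)\big)+2(Q+1)\eta\rho\\
&\le8BQ(\sigma_j+\eta\rho)\le\rho/2.
\end{aligned}$$

The last inequality uses $\sigma_j\le\rho/R$ and $\eta\le1/R$. This proves (15).

Consider the trial $a=\ell$. All its phases have $j\ge j^*$, so (16) holds at every repetition. Take $a_i'=\ell_i$, and let $u'$ be a point nearest to $u$ in the affine space of (9). By (14) and (16), it passes the test. This trial is therefore not rejected, and the returned value satisfies $a\le\ell$.

For the returned $a$ we now have $j^*\ge\operatorname{lev}(2\theta a)$. So (15) gives $\|u-\tilde u_j\|\le R\sigma_j$ for $j^*\le j<\Lambda$. The number $\theta(a+\ell)$ is either $0$ or at least $1/2$, which implies $g_{j^*}\le(1+\beta)\theta(a+\ell)$. Every index beyond $(1+\beta)\theta(a+\ell)$ thus has a level $j>j^*$. By (10), the indices of any one such level contribute at most

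$$2^{-hj}\|u-\tilde u_{j-1}\|\le2^{-h}R\sigma$$

to $\|S^+x-p^+\|$. Summing over at most $\Lambda$ levels gives at most $\eta^+\sigma$. ∎

**Lemma 4:** Let $\varepsilon,\eta\in(0,1]$ and $B=2^b\ge\max(2,1/\varepsilon)$.

(a) There is a $(1+\varepsilon,\eta)$-sorter of size $B$ with
$$\log\|S^{-1}\|=O\big(\varepsilon^{-1}(b^4+b\log(1/\eta))\big),$$
whose predictor uses $e^{O(b^2)}\log(2/\eta)$ operations.

(b) For every real $s\ge1$ there is a matrix $H$ with $B$ columns and at most $\min(B,(1+\varepsilon)s)$ rows with the following property. For every given $E$ with $|E|\le s$, it is decodable on $\{x:2\ell_E(x)\le s\}$ with gain $\exp(O(b^4/\varepsilon))$ and cost $e^{O(b^2)}$.

*Proof:* (a) Start from size one and apply Lemma 3 $b$ times. In the first $b-1$ doublings, use $\beta=\varepsilon/(4b)$ and $\eta^+=1/(256B^7)$. This $\eta^+$ is small enough for the next doubling. Each of these doublings has $\Lambda=O(b^2/\varepsilon)$ and $h=O(b)$.

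In the last doubling, use $\beta=\varepsilon/4$ and $\eta^+=\eta$. It has $\Lambda=O(b/\varepsilon)$ and $h=O(b+\log(1/\eta))$. The final $\theta$ is at most $e^{\varepsilon/2}\le1+\varepsilon$. Adding the terms $\log Q+h\Lambda\log2$ bounds $\log\|S^{-1}\|$.

Each predictor makes $O(B\Lambda h)$ calls to the previous one, with $B^{O(1)}$ further operations per call. Multiplying over the $b$ doublings gives the operation count.

(b) Take the sorter of (a) with $\eta=1/4$. Let $\Psi$ keep the entries with index at most $(1+\varepsilon)s$, and set $H=\Psi S$. Given $(y,w,\rho)$, run the predictor on $(E,w,\rho)$. Let $w'$ equal $y$ on the kept entries and $p$ on the others. Since $a+\ell_E(x)\le2\ell_E(x)\le s$, (6) shows that this is a halving step with margin $1/4$. Rounding keeps the entries in $E$ and the $\lfloor(s-|E|)/2\rfloor$ largest other entries. Lemma 2 completes the proof. ∎

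**Lemma 5:** Let $B=d^2$ for an integer $d\ge3$. The coordinates of $q$ blocks of size $B$ can be partitioned into $q$ groups of size $B$ so that every prefix set $P$ satisfies

$$\sum_G\Big||P\cap G|-\frac{|P|}{q}\Big|\le4qB^{3/4}. \tag{17}$$

*Proof:* Bipartite Ramanujan multigraphs exist for every size and every degree $d\ge3$ [22]. Thus there are permutations $\pi_1,\dots,\pi_d$ of $\{1,\dots,q\}$ whose matrices have a sum $\Pi$ of spectral norm at most $2\sqrt d$ on the vectors of mean zero. Extend the sequence $\pi_i$ periodically. Put position $i$ of block $v$ in group $\pi_i(v)$.

Round the length of each initial segment of $P$ down to a multiple of $d$. This changes the left side of (17) by at most $2dq$. What remains is a disjoint union of $d$ sets $U_j\times\{(j-1)d+1,\dots,jd\}$, where each $U_j$ is a set of blocks. The group counts of the $j$th set form the vector $\Pi\mathbf 1_{U_j}$. Its deviation from its mean has Euclidean norm at most $2\sqrt{dq}$, and hence $\ell_1$ norm at most $2q\sqrt d$. The total is at most $2qd^{3/2}+2dq\le4qB^{3/4}$. ∎

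**Lemma 6:** Let $1\le k\le N$, $\varepsilon\in(0,1]$ and $t=\log(eN/(\varepsilon k))$. There is a matrix with at most $(2+\varepsilon)k$ rows and $e^{O(t)}$ nonzeros per column that is decodable on $\Sigma_k\subset\mathbb R^N$ with gain $\exp(O(t^5/\varepsilon^2))$ and cost $e^{O(t^2)}N$.

*Proof:* Use the parameters of Section 2.2, so that $b=\log_2B=O(t)$. Lemma 4 is applied with $\varepsilon/10$ throughout. If $N\le B$, Lemma 4(b) with $s=2k$ and no erasures suffices.

Otherwise take $\Phi$ from (12), discarding the padded columns and output entries at the end. Its number of rows is at most

$$q\theta s+O(\gamma N\log(e/\gamma))\le2\theta^2k+O(\sqrt\gamma N)\le(2+\varepsilon)k$$

when $c_0$ is small. Each column has at most $B(B+O(\log(e/\gamma)))=e^{O(t)}$ nonzeros, and $\|\Psi\|\le1$.

We verify (5) with $\mu=\eta$. Let $u=\mathbf Sx$ with $x\in\Sigma_k$, $\|w-u\|\le\rho$ and $\|y-\Psi u\|\le\eta\rho$. Put

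$$Z=B\rho/\gamma,\qquad\xi=\eta\rho/\gamma=(\eta/B)Z.$$

*Stage 1.* Call a block good if $w-u$ has norm at most $\sigma$ on it. At most $\gamma q$ blocks are not good. On a good block, clipping does not increase any $|u_i-p_i|$, so (6) still holds. Clipping also ensures that $\|u-p\|\le\rho+N'\sigma\le2Z$.

Let $\ell_v$ be the number of nonzeros of $x$ in block $v$. Define a prefix set $P$ by taking the indices at most $\theta(a_v+\ell_v)$ in each good block, and all of every other block. Then $E\subset P$. The restriction $r$ of $u-p$ to $P$ satisfies

$$\|u-p-r\|\le q\eta\sigma=\xi. \tag{18}$$

A good block contributes at most $2\theta\ell_v+1$ to $2|P|-|E|$. Indeed, if $E$ fills the block, its contribution is $B\le2\theta a_v\le2\theta\ell_v$. Otherwise it is at most $2\theta(a_v+\ell_v)-2\theta a_v+1$. Every other block contributes at most $2B$. Since $\gamma B\ge1$,

$$(2|P|-|E|)/q\le2\theta k/q+3\gamma B=s-\gamma B. \tag{19}$$

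*Stage 2.* Call $G$ overloaded if $2|P\cap G|-|E\cap G|>s$. Apply (17) to both $P$ and $E$, and use (19). The number of overloaded groups is at most

$$\frac{12qB^{3/4}}{\gamma B}\le\gamma q.$$

Every other group satisfies $2\ell_{E\cap G}(r_G)\le s$.

Let $z_G=y_G'-Hp_G$. By (18) and the noise bound,

$$\sum_G\|z_G-Hr_G\|\le3\xi,\qquad\sum_G\|z_G\|\le5Z.$$

By (4), the norm of $\hat r-r$ outside the overloaded groups is at most $\Gamma(3\xi+5\xi)$. Moreover $\|\hat r\|\le10\Gamma Z$. Put $e=u-p-\hat r$, and let $e_0$ be its restriction to the overloaded groups. Then $e_0$ has at most $\gamma N'$ nonzeros, and

$$\|e-e_0\|\le9\Gamma\xi,\qquad\|e\|\le12\Gamma Z.$$

*Stage 3.* The input of the last decoder is within $11\Gamma\xi$ of $We_0$ and has norm at most $14\Gamma Z$. Lemma 1 gives $\|\hat e-e_0\|=O(\Gamma\xi)$. Therefore

$$\|w'-u\|=\|\hat e-e\|\le c_1\Gamma\eta\rho/\gamma$$

for an absolute constant $c_1\ge1$. The gain $\Gamma$ does not depend on $\eta$, so we may take $\eta=\gamma/(2c_1\Gamma)$. This proves (5).

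We now have $\log(1/\eta)=O(b^4/\varepsilon)$, and Lemma 4(a) gives $\log\|\mathbf S^{-1}\|=O(b^5/\varepsilon^2)$. Lemma 2 yields the stated gain. On every input, one halving step uses $e^{O(b^2)}N$ operations. The same bound covers multiplication by $\mathbf S^{-1}$, selection of the $k$ largest entries, and evaluation of a residual. ∎

Lemma 6 depends on the ratio $N/k$. An expander of small degree reduces this ratio, although its own number of rows is far too large. Composing the two matrices removes both defects.

**Theorem 1:** Let $1\le k\le N$ and $\varepsilon\in(0,1]$. Let $m\ge(2+\varepsilon)k$ be real, and put

$$t=\frac km\log\frac{eN}k+\log\frac e\varepsilon.$$

There is a matrix $\Phi$ with at most $m$ rows and at most $e^{O(t)}\log(eN/k)$ nonzeros per column that is decodable on $\Sigma_k\subset\mathbb R^N$ with gain $\exp(O(t^5/\varepsilon^2))$ and cost $e^{O(t^2)}N\log(eN/k)$.

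*Proof:* If $m<3D_0k$, then $\log(eN/(\varepsilon k))=O(t)$ and Lemma 6 applies. Otherwise set

$$D=\min\big\{\lfloor m/(3k)\rfloor,\ \lceil D_0\log(eN/k)\rceil\big\}\ge D_0.$$

Lemma 1 gives a matrix $W_0$ with $DLk$ rows, where $\log L=O(t)$. It maps $\Sigma_k$ into $\Sigma_{Dk}$. Apply Lemma 6 with length $DLk$, sparsity $Dk$ and $\varepsilon=1$. The ratio of length to sparsity is $L$, so we obtain $\Phi_0$ with at most $3Dk\le m$ rows and gain $C_0=\exp(O(t^5))$.

Set $\Phi=\Phi_0W_0$. Decode $y$ for $\Phi_0$ to obtain $\hat z$, and then decode $\hat z$ for $W_0$. For $x\in\Sigma_k$,

$$\|\hat x-x\|\le O(1)\big(\|\hat z-W_0x\|+\delta\|\hat z\|\big)\le O(C_0)\big(\|y-\Phi x\|+\delta\|y\|\big).$$

Each column of $\Phi$ has at most $De^{O(t)}$ nonzeros. The cost is $e^{O(t^2)}DLk+O(DN)$. Both are within the stated bounds. ∎

We can now treat the full model (1).

**Theorem 2:** Let $k_1,k_2\ge1$, $\varepsilon\in(0,1]$ and

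$$(2+\varepsilon)(k_1+k_2)\le M\le N.$$

Put $t=\tau+\log(e/\varepsilon)$, with $\tau$ as in (3). There are a matrix $A\in\mathbb R^{M\times N}$, whose columns have Euclidean norm at most one, and a deterministic decoder such that (2) holds for all $x$, $n$ and $\delta\in(0,1]$, with

$$C=\exp\big(O(t^5/\varepsilon^2)\big). \tag{20}$$

The output is $k_1$-sparse, and the number of operations is at most

$$e^{O(t^2)}\Big(N\log\frac{eN}{k_1}+M\log\frac{eM}{k_2}\Big)\log\frac2\delta. \tag{21}$$

*Proof:* Let $\Delta=M-2k_1-2k_2$. Then $\Delta\ge\varepsilon(k_1+k_2)$ and $\Delta\ge\varepsilon M/3$. Put $m_i=2k_i+\Delta/3$. Apply Theorem 1 with $\varepsilon/3$ to the triples $(N,k_1,m_1)$ and $(M,k_2,m_2)$, obtaining $\Phi_1$ and $\Phi_2$. Since $m_1\ge(M-2k_2)/3$ and $m_2\ge\varepsilon M/9$,

$$\frac{k_1}{m_1}\log\frac{eN}{k_1}\le3\tau,\qquad\frac{k_2}{m_2}\log\frac{eM}{k_2}\le1+\log\frac9\varepsilon.$$

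Both gains are therefore at most some $C_0=\exp(O(t^5/\varepsilon^2))$.

Let $m\le m_1$ be the number of rows of $\Phi_1$. Let the columns of $U\in\mathbb R^{M\times d}$ be an orthonormal basis of $\ker\Phi_2$. Then $d\ge M-m_2\ge m+\Delta/3$.

The restricted invertibility theorem [23] states that, for any $M\times d$ matrix with orthonormal columns and any $m<d$, some $m$ of its rows form a matrix with least singular value at least $(\sqrt d-\sqrt m)/\sqrt M$. Let $I$ index such rows of $U$. Here

$$\frac{\sqrt d-\sqrt m}{\sqrt M}\ge\frac{d-m}{2M}\ge\alpha:=\frac\varepsilon{18}.$$

Using the pseudoinverse of $U_I$, define

$$A=\alpha\,UU_I^\dagger\,\Phi_1.$$

The columns of $A$ have Euclidean norm at most one. In addition, $\Phi_2A=0$ and $(Ax)_I=\alpha\Phi_1x$.

The decoder first computes $\Phi_2y=\Phi_2n$ and decodes it with tolerance $\delta'$. Applying (4) to $n-n_{-k_2}$ gives

$$\|\hat n-n\|\le2C_0\|n_{-k_2}\|+C_0\delta'\|y\|,\qquad\|\hat n\|\le2C_0\|y\|.$$

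It then forms

$$z=\alpha^{-1}(y-\hat n)_I=\Phi_1x+\alpha^{-1}(n-\hat n)_I,$$

which has norm at most $3C_0\|y\|/\alpha$. Decoding $z$ for $\Phi_1$ and applying (4) to $x-x_{-k_1}$, we obtain

$$\|\hat x-x\|\le2C_0\|x_{-k_1}\|+\frac{2C_0^2}\alpha\|n_{-k_2}\|+\frac{4C_0^2}\alpha\delta'\|y\|.$$

Taking $\delta'=\alpha\delta/(4C_0^2)$ proves (2) and (20). The decoder multiplies by the sparse matrix $\Phi_2$ but never by $A$. Since $\log(4C_0^2/\alpha)=e^{O(t)}$, Theorem 1 gives (21). ∎

The converse adapts the packing argument of [15, 16] to outliers.

**Theorem 3:** Let $N\ge2k_1\ge2$ and $A\in\mathbb R^{M\times N}$. Suppose that for every $\delta\in(0,1]$ some decoder, efficient or not, satisfies (2) with the same $C$. Then

$$M\ge2k_1+2k_2\qquad\text{and}\qquad\log(2C+3)\ge\tau/2-1.$$

*Proof:* Delete $\min(M,2k_2)$ rows of $A$ to obtain $A'$, and let $v\in\ker A'$. Write $Av=n'-n$ with $n,n'\in\Sigma_{k_2}$. Also write $v=x-x'$ with $x=v_{-k_1}$ and $x'\in\Sigma_{k_1}$. Then $Ax+n=Ax'+n'$. Applying (2) to both pairs and letting $\delta\to0$ gives

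$$\|v\|\le C\|v_{-2k_1}\|. \tag{22}$$

Thus $\ker A'$ contains no nonzero $2k_1$-sparse vector, which proves the first claim.

For $u\in\Sigma_{2k_1}$ and $v\in\ker A'$, (22) gives $\|u\|\le\|u-v\|+\|v\|\le(1+C)\|u-v\|$. By [16, Lemma 10.12], there are at least $(N/4k_1)^{k_1/2}$ sets of size $k_1$ whose pairwise intersections are smaller than $k_1/2$. Their indicators, divided by $k_1$, are unit vectors at mutual distance at least one.

In $\mathbb R^N/\ker A'$ with the quotient norm, these vectors lie in the unit ball and are $1/(1+C)$-separated. This space has dimension at most $M-2k_2$. Comparing volumes yields

$$(2C+3)^{M-2k_2}\ge(N/4k_1)^{k_1/2}.$$

Take logarithms and use $M-2k_2\ge2k_1$. ∎

**Remark 1:** Theorem 2 also gives a bound of the type sought in [1], simultaneously for all the penalties considered there. Let $J(x)=\sum_iF(|x_i|)$, where $F(0)=0$, $F$ is nondecreasing, and $F(z)/z$ is nonincreasing with a finite limit $\alpha_F$ at zero. For $0\le k<k_1$,

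$$J(\hat x-x)\le\Big(1+C+\frac{2k_1}{k_1-k}\Big)J(x_{-k})+\alpha_F\big(C\|n_{-k_2}\|+\delta\|y\|\big).$$

To see this, let $z_0$ be the $k_1$th largest magnitude in $x$. If $z_0=0$, use $J(\cdot)\le\alpha_F\|\cdot\|$ and (2). Otherwise use $F(z)\le F(z_0)(1+z/z_0)$ on the at most $2k_1$ coordinates supporting $\hat x$ or $x-x_{-k_1}$. The remaining coordinates contribute at most $J(x_{-k})$. Conclude by (2) and the inequalities

$$(k_1-k)F(z_0)\le J(x_{-k}),\qquad\frac{F(z_0)}{z_0}\|x_{-k_1}\|\le J(x_{-k}),\qquad\frac{F(z_0)}{z_0}\le\alpha_F.$$

**Remark 2:** We do not use [1, Theorem 1], which needs an additional restriction when $J$ is bounded, as the minimax concave penalty is. If $A$ has full row rank, a solution of $Ax'=y$ has objective value at most $\lambda\sup J$. One outlier larger than this value prevents the true signal from being a global minimizer. In (2), the size of the outliers affects only the number of iterations needed for a given accuracy.

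**Remark 3:** The results concern designed matrices and make no claim about a prescribed Gaussian or DCT matrix. The matrix $A$ of Theorem 2 may be dense, so (21) bounds decoding and not acquisition. The constants are large. When $k_1\approx\sqrt N$ and $M=O(k_1)$, the bounds on gain and time are only quasi-polynomial.

## 4. Examples

We evaluate Theorem 2 in three regimes. In the first two, $k_2=\lfloor\zeta M\rfloor$ for a fixed $\zeta\in(0,1/2)$, and $M/k_1\to\infty$. The hypothesis then holds for large $N$, with $\varepsilon$ depending only on $\zeta$. Running times are per bit of accuracy, and constants may depend on the fixed parameters.

*An arbitrarily small constant.* Fix $c>0$, let $k_1=o(N)$, and take $M=\lceil c\,k_1\log(N/k_1)\rceil$. Then $\tau\to1/(c(1-2\zeta))$. The gain is bounded in terms of $c$ and $\zeta$, and decoding takes $O(N\log N)$ operations. So for designed matrices, no positive value of $c$ is a threshold for fast, stable and uniform recovery. By Theorem 3, the gain must diverge as $c\to0$.

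*A smaller power of the logarithm.* Take $M=\lceil k_1(\log N)^{4/5}\rceil$, assumed to be at most $N$. Then $t=O((\log N)^{1/5})$, so the gain is $N^{O(1)}$ and the time is $N^{1+o(1)}$. With the exponent $0.81$ in place of $4/5$, the gain is $N^{o(1)}$.

*Proportional sparsity.* Fix $c,\varepsilon>0$, let $k_1,k_2\ge cN$, and take $M=\lceil(2+\varepsilon)(k_1+k_2)\rceil\le N$. The gain is $O(1)$ and the time is $O(N)$, while Theorem 3 rules out $M<2k_1+2k_2$. Similarly, Theorem 1 with $k\ge cN$ gives a parity-check matrix with $O(1)$ nonzeros per column. Its kernel has rate at least $1-(2+\varepsilon)k/N$, and any $k$ gross errors are stably corrected in linear time.

## 5. Conclusion

For designed matrices and $M\ge(2+\varepsilon)(k_1+k_2)$, the ratio $\tau$ in (3) governs uniform recovery in impulsive noise. For fixed $\varepsilon$, bounded gain is possible exactly when $\tau$ is bounded, and it is then attained in near-linear time. As $\tau$ grows, the logarithm of the gain of our decoder is $O(\tau^5)$, against a lower bound of order $\tau$. Whether a fast decoder can attain the lower bound remains open.

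## References

[1] Q. Liu, C. Yang, Y. Gu, H. C. So, Robust sparse recovery via weakly convex optimization in impulsive noise, Signal Processing 152 (2018).

[2] J. N. Laska, M. A. Davenport, R. G. Baraniuk, Exact signal recovery from sparsely corrupted measurements through the pursuit of justice, in: Asilomar Conference on Signals, Systems and Computers, 2009.

[3] X. Li, Compressed sensing and matrix completion with constant proportion of corruptions, Constructive Approximation 37 (2013).

[4] D. L. Donoho, J. Tanner, Counting faces of randomly projected polytopes when the projection radically lowers dimension, J. Amer. Math. Soc. 22 (2009).

[5] C. Dwork, F. McSherry, K. Talwar, The price of privacy and the limits of LP decoding, in: STOC, 2007.

[6] S. Karmalkar, E. Price, Compressed sensing with adversarial sparse noise via L1 regression, arXiv:1809.08055.

[7] R. Berinde, P. Indyk, M. Ružić, Practical near-optimal sparse recovery in the L1 norm, in: Allerton Conference, 2008.

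[8] A. C. Gilbert, Y. Li, E. Porat, M. J. Strauss, For-all sparse recovery in near-optimal time, arXiv:1402.1726.

[9] V. Guruswami, J. R. Lee, A. Wigderson, Euclidean sections of $\ell_1^N$ with sublinear randomness and error-correction over the reals, in: RANDOM, 2008.

[10] A. Moitra, Super-resolution, extremal functions and the condition number of Vandermonde matrices, in: STOC, 2015.

[11] M. Bakshi, S. Jaggi, S. Cai, M. Chen, SHO-FA: Robust compressive sensing with order-optimal complexity, measurements, and bits, arXiv:1207.2335.

[12] D. L. Donoho, A. Javanmard, A. Montanari, Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing, IEEE Trans. Inf. Theory 59 (2013).

[13] J. Barbier, F. Krzakala, L. Zdeborová, P. Zhang, Robust error correction for real-valued signals via message-passing decoding and spatial coupling, arXiv:1304.6599.

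[14] Y. Wu, S. Verdú, Optimal phase transitions in compressed sensing, IEEE Trans. Inf. Theory 58 (2012).

[15] K. Do Ba, P. Indyk, E. Price, D. P. Woodruff, Lower bounds for sparse recovery, in: SODA, 2010.

[16] S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkhäuser, 2013.

[17] M. Yu. Rosenbloom, M. A. Tsfasman, Codes for the $m$-metric, Problems of Information Transmission 33 (1997).

[18] A. Ganesan, P. O. Vontobel, On the existence of universally decodable matrices, IEEE Trans. Inf. Theory 53 (2007).

[19] C. de Boor, A. Ron, On multivariate polynomial interpolation, Constructive Approximation 6 (1990).

[20] N. Alon, J. Edmonds, M. Luby, Linear time erasure codes with nearly optimal recovery, in: FOCS, 1995.

[21] V. Guruswami, P. Indyk, Linear-time encodable/decodable codes with near-optimal rate, IEEE Trans. Inf. Theory 51 (2005).

[22] A. W. Marcus, D. A. Spielman, N. Srivastava, Interlacing families IV: Bipartite Ramanujan graphs of all sizes, SIAM J. Comput. 47 (2018).

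[23] D. A. Spielman, N. Srivastava, An elementary proof of the restricted invertibility theorem, Israel J. Math. 190 (2012).
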